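# Bandit Problems in Networks: A Counting Proof of Asymptotic Efficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kar, Poor and Cui introduced a network of bandits in which one agent, the major bandit, sees its rewards, while the minor bandits see only its plays and their neighbors' messages. Their main theorem states that the allocation rule $\mathcal{DA}$ gives every minor bandit sub-logarithmic regret and attains the optimal network regret. The published proof rests on a central limit theorem for distributed estimation and is carried out for Gaussian rewards. This paper gives an elementary, self-contained proof under the stated hypotheses, for all square-integrable reward families they admit. A pathwise counting inequality replaces the whole analysis of the message exchange. In particular, the theorem holds whatever the messages are.**

***Index Terms*—Networked Bandits; Asymptotic Efficiency; Unobserved Rewards; Change of Measure.**

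## I. Introduction

### A. Background and Motivation

This paper gives a simpler proof of Theorem 3 of Kar, Poor and Cui [1]. Under their rule $\mathcal{DA}$, the major bandit follows the single-agent rule of Lai and Robbins [2]. Each minor bandit estimates the population means by exchanging messages. It plays the best-looking population among those that have received at least a fraction $\delta$ of the major bandit's samples. We call such populations *eligible*.

The proof in [1] shows that the minor bandits' estimates are accurate. It uses the graph Laplacian, an asymptotic normality theorem from [3], Gaussian tail bounds and a network version of a lemma of [2]. Non-Gaussian rewards are deferred to a later paper, and we know of no other proof.

We show instead that an inferior population is rarely eligible, so the estimates do not matter. The major bandit typically samples an inferior population about $\ell_t=(\log t)/I$ times by stage $t$, where $I$ is a Kullback–Leibler divergence. To be eligible after stage $2\ell_t/\delta$, that population needs more than $2\ell_t$ samples. But the expected excess of its sample count over $\ell_t$ is $o(\log t)$. This one estimate yields the bounds for both the major and the minor bandits.

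The closest earlier idea is due to Jung, Kannan and Lutz [4]. For bounded rewards, they show that an observer who copies a learner's most played arm has bounded regret, provided that the learner's probability of linear regret is $O(t^{-w})$ with $w>1$. The most played arm was studied earlier as a recommendation rule in [5]. Such a tail bound is not available here: Fan and Glynn [6] show that, for Gaussian rewards, rules attaining the Lai–Robbins constant have tails of order $t^{-1+o(1)}$. Our counting inequality needs only a first moment.

The change of measure, the lower bound and the analysis of the leader (Lemmas 1, 2 and 4) follow Lai and Robbins [2], and Lemma 5 refines their count of inferior samples. Whereas [1] quotes the single-agent results, we prove all that we need. The only outside tools are the weak law of large numbers, dominated convergence, and the inequalities of Markov and Doob.

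Section I-B fixes notation. Section II describes the model and proves the lower bound. Section III states the rule and the theorem, Section IV proves the theorem, and Section V concludes. Two classical estimates are proved in the Appendix.

### B. Notation

We write $x^+=\max(x,0)$. The indicator and the complement of an event $A$ are $\mathbb I_A$ and $\overline A$. Probability and expectation under a parameter $\theta$ are $\mathbb P_\theta$ and $\mathbb E_\theta$. Asymptotic notation refers to $t\to\infty$ with all other quantities fixed.

## II. Problem Formulation

### A. Setup

There are $N$ bandits at the vertices of an undirected graph, and $\Omega_n$ is the set of neighbors of bandit $n$. At each stage, every bandit samples one of $k$ populations and then exchanges messages with its neighbors. Population $j$ gives independent rewards with density $f(\cdot,\theta_j)$ with respect to a measure $\nu$, and with finite mean $\mu(\theta_j)$. The vector $\theta=(\theta_1,\dots,\theta_k)\in\Theta^k$ is unknown. Put

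$$\mu^*=\max_j\mu(\theta_j),\qquad J=\{j:\mu(\theta_j)=\mu^*\},$$

and let $\theta^*$ be a component of $\theta$ with mean $\mu^*$. Populations in $J$ are *superior* and the others are *inferior*.

Bandit 1, the major bandit, observes its own rewards. The minor bandits $2,\dots,N$ know which populations bandit 1 has sampled, but their own rewards are never observed.

Let $Y_{j,i}$, for $1\le j\le k$ and $i\ge1$, be independent variables with densities $f(\cdot,\theta_j)$. The major bandit receives $Y_{j,i}$ when it samples population $j$ for the $i$-th time. Initial values and any randomization are collected in a variable $\xi$, independent of the rewards, whose law does not depend on $\theta$.

In a *distributed allocation rule*, each bandit's choices and messages depend only on what it has seen so far. By induction, all choices at stage $t+1$ are then functions of $\xi$ and the first $t$ rewards of the major bandit.

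Let $T_t^n(j)$ be the number of samples that bandit $n$ takes from population $j$ in stages $1,\dots,t$. We abbreviate $T_t^1(j)$ to $T_t(j)$. The expected average regret is

$$R_t^{\rm avg}(\theta)=\frac1N\sum_{n=1}^N\sum_{j\notin J}\big(\mu^*-\mu(\theta_j)\big)\,\mathbb E_\theta[T_t^n(j)].\tag{1}$$

A rule is *good* if $R_t^{\rm avg}(\theta)=o(t^\alpha)$ for all $\theta$ and all $\alpha>0$.

### B. Preliminary results

For $\vartheta,\lambda\in\Theta$, let

$$I(\vartheta,\lambda)=\int f(x,\vartheta)\log\frac{f(x,\vartheta)}{f(x,\lambda)}\,d\nu(x).$$

The assumptions carry the same labels as in [1].

**(E.1)** If $\mu(\lambda)>\mu(\vartheta)$, then $0<I(\vartheta,\lambda)<\infty$. For such a pair and any $\varepsilon>0$, there is $\eta>0$ such that $\mu(\lambda)\le\mu(\lambda')\le\mu(\lambda)+\eta$ implies $|I(\vartheta,\lambda')-I(\vartheta,\lambda)|<\varepsilon$.

**(E.2)** Given $\lambda\in\Theta$ and $\eta>0$, some $\lambda'\in\Theta$ satisfies $\mu(\lambda)<\mu(\lambda')<\mu(\lambda)+\eta$.

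The following change of measure serves for both the lower and the upper bounds.

**Lemma 1.** Fix $\theta$, $j$, $\lambda\in\Theta$ and $c>0$ with $cI(\theta_j,\lambda)<1$. Let $\theta'$ be $\theta$ with $\theta_j$ replaced by $\lambda$, and put $m=\lfloor c\log t\rfloor$. Let $A_t$ be an event determined by $\xi$, by $Y_{j,1},\dots,Y_{j,m}$ and by the rewards of the other populations. If $\mathbb P_{\theta'}(A_t)=o(t^{-b})$ for every $b<1$, then $\mathbb P_\theta(A_t)\to0$.

*Proof:* Choose $b$ with $cI(\theta_j,\lambda)<b<1$. The log-likelihood ratio of the variables that determine $A_t$ is

$$L_t=\sum_{i=1}^m\log\frac{f(Y_{j,i},\theta_j)}{f(Y_{j,i},\lambda)}.$$

Hence

$$\mathbb P_\theta(A_t)\le\mathbb P_\theta(L_t>b\log t)+t^b\,\mathbb P_{\theta'}(A_t).$$

By the weak law, $L_t/\log t\to cI(\theta_j,\lambda)$ in $\mathbb P_\theta$-probability. So both terms tend to zero. ∎

**Lemma 2.** Under (E.1) and (E.2), every good distributed allocation rule satisfies, for every $\theta$,

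$$\liminf_{t\to\infty}\frac{R_t^{\rm avg}(\theta)}{\log t}\ge\frac{C(\theta)}N,\qquad\text{where } C(\theta)=\sum_{j\notin J}\frac{\mu^*-\mu(\theta_j)}{I(\theta_j,\theta^*)}.\tag{2}$$

*Proof:* Fix $j\notin J$ and $0<c<1/I(\theta_j,\theta^*)$. By (E.1) and (E.2), there is $\lambda$ with $\mu(\lambda)>\mu^*$ and $cI(\theta_j,\lambda)<1$. Take $\theta'$ and $m$ as in Lemma 1, and let $A_t=\{T_t(j)\le m\}$. This event is decided without seeing any $Y_{j,i}$ with $i>m$.

Under $\theta'$, population $j$ is the only superior one, so goodness gives $\mathbb E_{\theta'}[t-T_t(j)]=o(t^\alpha)$ for all $\alpha>0$. Markov's inequality gives $\mathbb P_{\theta'}(A_t)=o(t^{\alpha-1})$, and Lemma 1 gives $\mathbb P_\theta(A_t)\to0$. Thus $\liminf\mathbb E_\theta[T_t(j)]/\log t\ge c$. Let $c\uparrow1/I(\theta_j,\theta^*)$ and keep only the terms with $n=1$ in (1). ∎

## III. The Distributed Allocation Rule and Its Efficiency

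The rule uses sample means $h_i=(Y_1+\dots+Y_i)/i$ and upper confidence bounds $g_{ti}=g_{ti}(Y_1,\dots,Y_i)$, which are Borel functions defined for $1\le i\le t$. The next two assumptions are required for every $\vartheta\in\Theta$, with $Y_1,Y_2,\dots$ i.i.d. of density $f(\cdot,\vartheta)$.

**(E.3)** $\mathbb E_\vartheta[Y_1^2]<\infty$.

**(E.4)** For $t\ge i$, the bound $g_{ti}$ is nondecreasing in $t$ and satisfies $g_{ti}\ge h_i$. For every $r<\mu(\vartheta)$,

$$\mathbb P_\vartheta(g_{ti}<r\text{ for some }i\le t)=o(1/t).\tag{3}$$

For every $\lambda$ with $\mu(\lambda)>\mu(\vartheta)$,

$$\lim_{r\uparrow\mu(\lambda)}\ \limsup_{t\to\infty}\ \frac1{\log t}\sum_{i=1}^t\mathbb P_\vartheta(g_{ti}\ge r)\le\frac1{I(\vartheta,\lambda)}.\tag{4}$$

We write $h_i(j)$ and $g_{ti}(j)$ for these statistics computed from $Y_{j,1},\dots,Y_{j,i}$.

**The rule $\mathcal{DA}$ of [1].** Fix $0<\delta<1/k$. In the first $k$ stages, every bandit samples each population once. For $t\ge k$, population $j$ is *eligible at $t$* if $T_t(j)\ge\delta t$. At least one population is always eligible.

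*Major bandit:* Put $\bar\mu_t(j)=h_{T_t(j)}(j)$ and $U_t(j)=g_{t,T_t(j)}(j)$. The *leader* $j_t$ is an eligible population with the largest value of $\bar\mu_t$. The *challenger* at stage $t+1$ is the population $j\equiv t+1\pmod k$. At that stage the major bandit samples the challenger if $U_t(j)\ge\bar\mu_t(j_t)$, and the leader otherwise.

*Minor bandits:* Every bandit $n$ holds estimates $\hat\mu^n(j)$ with arbitrary initial values. Fix $a>0$. When the major bandit takes its $i$-th sample from population $j$, all bandits simultaneously perform the update

$$\hat\mu^n(j)\leftarrow\hat\mu^n(j)-\frac ai\sum_{l\in\Omega_n}\big(\hat\mu^n(j)-\hat\mu^l(j)\big)+\frac ai\,\mathbb I_{\{n=1\}}\big(Y_{j,i}-\hat\mu^n(j)\big).\tag{5}$$

At stage $t+1$, minor bandit $n$ samples a population that maximizes $\hat\mu^n$ among those eligible at $t$.

**Theorem 3** ([1, Theorem 3]). Suppose that (E.1), (E.3) and (E.4) hold, that the graph is connected, and that the bandits follow $\mathcal{DA}$. Then, for every $\theta$:

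(i) For each $j\notin J$,
$$\mathbb E_\theta[T_t^1(j)]\le\Big(\frac1{I(\theta_j,\theta^*)}+o(1)\Big)\log t.$$

(ii) For each $j\notin J$ and $2\le n\le N$,
$$\mathbb E_\theta[T_t^n(j)]=o(\log t).$$

(iii) If (E.2) also holds, then every good rule obeys the lower bound (2), and $\mathcal{DA}$ attains it:
$$R_t^{\rm avg}(\theta)=\Big(\frac{C(\theta)}N+o(1)\Big)\log t.$$

Display (38) of [1] is printed without the factor $1/N$, and so gives the total regret $NR_t^{\rm avg}$. The normalization in (iii) is that of the introduction and Lemma 1 of [1].

## IV. Proof of Theorem 3

Fix $\theta$. If every population is superior, the regret is zero and there is nothing to prove, so assume otherwise.

The first lemma says that the leader is almost always superior. It is a form of Lemma 1 of [2], and its short proof is in the Appendix.

**Lemma 4.** Let $\max_{j\notin J}\mu(\theta_j)<r<\mu^*$, and put

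$$H_t=\{j_t\in J\text{ and }\bar\mu_t(j_t)>r\}.$$

Then $\mathbb P_\theta(\overline{H_t})=o(1/t)$.

The second lemma bounds the major bandit's excess samples from an inferior population. The point is that the first $\ell_t$ or so terms of the sum in (4) are each close to 1. They use up the whole allowance in (4), so the later terms contribute almost nothing.

**Lemma 5.** Let $j\notin J$ and $\ell_t=(\log t)/I(\theta_j,\theta^*)$. Then

$$\mathbb E_\theta\big[(T_t(j)-\ell_t)^+\big]=o(\log t).$$

*Proof:* Take $r$ as in Lemma 4 and $0<c<1/I(\theta_j,\theta^*)$. Put $m=\lfloor c\log t\rfloor\le\ell_t$, and let $t$ be large enough that $1\le m\le t$.

Suppose that the major bandit takes its $(i+1)$-th sample from $j$ at stage $s+1\le t$, where $i>m$. Then $s\ge k$ and $T_s(j)=i$. If $H_s$ holds, $j$ is not the leader and was therefore sampled as the challenger, so

$$g_{ti}(j)\ge g_{si}(j)=U_s(j)\ge\bar\mu_s(j_s)>r.$$

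Different samples have different values of $s$ and different values of $i$. Hence

$$(T_t(j)-\ell_t)^+\le1+\sum_{s=k}^{t-1}\mathbb I_{\overline{H_s}}+\sum_{i=m+1}^t\mathbb I_{\{g_{ti}(j)\ge r\}}.\tag{6}$$

By Lemma 4, the first sum has expectation $o(\log t)$.

Now let $A_t=\{g_{ti}(j)<r\text{ for some }i\le m\}$. If $\theta_j$ is replaced by $\theta^*$, this event has probability $o(1/t)$ by (3). Lemma 1 with $\lambda=\theta^*$ therefore gives $\mathbb P_\theta(A_t)\to0$, and so

$$\sum_{i=1}^m\mathbb P_\theta(g_{ti}(j)\ge r)\ge m\,\mathbb P_\theta(\overline{A_t})=(c+o(1))\log t.$$

Taking expectations in (6), we obtain

$$\limsup_{t\to\infty}\frac{\mathbb E_\theta[(T_t(j)-\ell_t)^+]}{\log t}\le\limsup_{t\to\infty}\frac{\sum_{i=1}^t\mathbb P_\theta(g_{ti}(j)\ge r)}{\log t}-c.$$

The left side does not depend on $r$ or $c$. Let $r\uparrow\mu^*$ and $c\uparrow1/I(\theta_j,\theta^*)$. By (4), the limit of the right side is at most zero. ∎

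### Final steps in the proof of Theorem 3

*Assertion (i).* This follows from Lemma 5, since $T_t(j)\le\ell_t+(T_t(j)-\ell_t)^+$.

*Assertion (ii).* Let $\sigma$ be the largest $s\in\{0,\dots,t\}$ with $T_s(j)\ge\delta s$. Apart from its one initial sample, a minor bandit $n$ samples $j$ at stage $s+1$ only if $j$ is eligible at $s$. Therefore

$$T_t^n(j)\le1+\sigma\le1+T_\sigma(j)/\delta.$$

Put $u=\lceil2\ell_t/\delta\rceil$. There are two cases.

- If $\sigma\le u$, then $T_\sigma(j)\le T_u(j)$.
- If $\sigma>u$, then $T_\sigma(j)\ge\delta\sigma>2\ell_t$, so $T_\sigma(j)\le2(T_\sigma(j)-\ell_t)\le2(T_t(j)-\ell_t)$.

On every sample path, then,

$$\boxed{\;T_t^n(j)\le1+\frac1\delta\,T_u(j)+\frac2\delta\,\big(T_t(j)-\ell_t\big)^+.\;}\tag{7}$$

The stage $u$ is deterministic and of order $\log t$, so (i) gives $\mathbb E_\theta[T_u(j)]=O(\log\log t)$. The last term has expectation $o(\log t)$ by Lemma 5. This proves (ii).

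*Assertion (iii).* Substituting (i) and (ii) in (1) gives $R_t^{\rm avg}(\theta)\le(C(\theta)/N+o(1))\log t$ for every $\theta$. In particular $\mathcal{DA}$ is good, and Lemma 2 supplies the matching lower bound. ∎

**Remark 6.** The proof uses neither the recursion (5) nor the connectivity of the graph. Theorem 3 thus holds for every $a>0$, for all initial estimates, and for any other way of choosing among the eligible populations.

For example, a minor bandit may ignore all messages and copy the major bandit's most sampled population, as in [4]. That population is eligible because it has at least $t/k>\delta t$ samples. So the major bandit's sampling proportions suffice for asymptotic efficiency, contrary to the informal claim in Remark 2 of [1].

## V. Conclusions

The asymptotic efficiency of $\mathcal{DA}$ follows from one estimate for the major bandit, Lemma 5, and the counting inequality (7). Together they replace Lemmas 4, 5, 6 and 8 of [1] and the distributed estimation theory behind them. The argument covers non-Gaussian rewards and ties among the superior populations, and it uses (E.2) only for the lower bound. It also identifies the eligibility test as the feature of $\mathcal{DA}$ that guarantees sub-logarithmic regret for the minor bandits.

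## VI. Appendix

### A. An estimate for sample means

The next bound is classical and is recorded as part of (E.3) in [1]. We include the standard truncation proof.

**Lemma 7.** Under (E.3), for all $\varepsilon>0$ and $0<\beta<1$,

$$\mathbb P_\vartheta\Big(\max_{\beta t\le i\le t}|h_i-\mu(\vartheta)|>\varepsilon\Big)=o(1/t).$$

*Proof:* Put $X_i=Y_i-\mu(\vartheta)$, $X_i'=X_i\mathbb I_{\{|X_i|\le t\}}$, $Z_i=X_i'-\mathbb EX_i'$ and $\eta=\varepsilon\beta/2$. Since $\mathbb EX_1^2<\infty$, dominated convergence gives

$$t\,\mathbb P(|X_1|>t)=o(1/t),\qquad\mathbb EX_1'\to0,\qquad\mathbb EZ_1^4\le16\,\mathbb E(X_1')^4=o(t^2).$$

Once $|\mathbb EX_1'|\le\eta$, the event in the lemma requires either $|X_i|>t$ for some $i\le t$, or $\max_{i\le t}|Z_1+\dots+Z_i|>\eta t$. The first alternative has probability $o(1/t)$. By Doob's inequality for fourth powers, the second has probability at most

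$$\frac{t\,\mathbb EZ_1^4+3t^2(\mathbb EX_1^2)^2}{(\eta t)^4}=o(1/t).\qquad∎$$

### B. Proof of Lemma 4

Put $\gamma=(1-k\delta)/2$ and $v=\lceil\gamma t\rceil$. Since $(1-\gamma)/k>\delta$, for large $t$ we have $v\ge k$ and $\lfloor(t-v)/k\rfloor\ge\delta t$. By Lemma 7 and (3), both of the following hold outside an event of probability $o(1/t)$:

(a) For $\delta\gamma t\le i\le t$, we have $h_i(l)>r$ if $l\in J$, and $h_i(l)<r$ if $l\notin J$.

(b) For $i\le v$ and $l\in J$, we have $g_{vi}(l)\ge r$.

We show that (a) and (b) imply $H_t$.

Let $v\le s<t$ and $l\in J$. Then $U_s(l)\ge r$. When $T_s(l)\le v$, this follows from (b) and the monotonicity of $g$. Otherwise it follows from (a) and $g\ge h$.

If the leader $j_s$ is inferior, then $\bar\mu_s(j_s)<r$ by (a), because $T_s(j_s)\ge\delta s\ge\delta\gamma t$. So a superior challenger at stage $s+1$ always beats an inferior leader. Consequently, whenever the challenger at stage $s+1$ is superior, some superior population is sampled.

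At least $|J|\lfloor(t-v)/k\rfloor\ge|J|\delta t$ of the stages $v+1,\dots,t$ have a superior challenger. Hence some $l\in J$ is eligible at $t$. By (a), $\bar\mu_t(j_t)\ge\bar\mu_t(l)>r$. Since $T_t(j_t)\ge\delta t$, (a) then forces $j_t\in J$. ∎
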